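\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Map}{\mathsf{Map}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sN}{\mathsf{N}}

\title{How Much of the Brenier Map Do Finitely Many Scores Encode?\\ Sharp Answers for Arbitrary Signals in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=X+\sigma Z$, where $Z$ is independent standard Gaussian noise and the signal law $P$ is arbitrary. Let $q$ be the density of $Y$. We determine what the exact scores $q^{(j)}(y)/q(y)$, $j\le m$, reveal about the Brenier map that carries $Y$ to $P$. The noise level is fixed, and $P$ needs no density, smoothness or moments.

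On the line, for even $m$, the possible values of the map at $y$ have as their closure an interval that we compute exactly. Its length at $Y$ is $O(\sigma/\sqrt m)$ with exponential tails, uniformly in $P$. Clipping Liang's score expansion to this interval never increases its error, and makes it converge to the Brenier map for every signal. The minimax $L^1$ error of denoising from $m$ scores is asymptotic to $\pi\sigma/\sqrt{8m}$.

In $\R^d$, the minimax $W_1$ and $W_2$ errors of randomized denoisers that use scores up to order $m$ are $\sigma d/\sqrt{m+d}$, up to absolute constants. For $d\ge2$, the minimax error for the Brenier map itself stays of order $\sigma\sqrt d$ for every $m$. Scores at the observed point therefore encode the law uniformly in every dimension, and the map only on the line.
\end{abstract}

\section{Introduction}

A signal $X$ with unknown law $P$ is observed through
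\[
Y=X+\sigma Z ,
\]
where $Z$ is standard Gaussian and independent of $X$, and $\sigma>0$ is known. Whatever $P$ is, the law $Q$ of $Y$ has a positive smooth density $q$, so scores of all orders exist. We begin on the real line, where $F$ and $G$ denote the distribution functions of $P$ and $Q$.

\subsection{From Tweedie's Formula to the Brenier Map}

Tweedie's formula $\E[X\mid Y=y]=y+\sigma^2q'(y)/q(y)$ computes the best mean-square denoiser from one score at one point. It holds for every signal and every noise level. Its output, however, is more concentrated than $P$. The monotone denoiser whose output has law exactly $P$ is the Brenier map $T_P=F^{-1}\circ G$.

Liang \cite{Lia25b} proposed that higher-order scores play for $T_P$ the role that the first score plays for the posterior mean. He derived denoisers
\begin{equation}\label{eq:liang}
T_K(y)=y+\sum_{k=1}^K\frac{(\sigma^2/2)^k}{k!}h_k(y),
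\end{equation}
where $h_k$ is a universal polynomial in the first $2k-1$ scores at $y$. The error bounds there are of order $\sigma^{2K+2}$ and require $2K+2$ derivatives of $F$. The identity $T_\infty=T_P$ is stated for smooth $F$, at points where the series converges absolutely.

These results leave open whether the Brenier map has a score representation as general as Tweedie's formula. There is reason for doubt. The map is defined by a global mass balance, and it is discontinuous when the support of $P$ has gaps. We therefore ask what $m$ scores at $y$ determine about $T_P(y)$ when nothing is known about $P$, and how the answer changes with the dimension.

\subsection{A Hierarchy of Exact Intervals}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\mu_y$ be the conditional law of $(X-y)/\sigma$ given $Y=y$. The first $m$ scores at $y$ carry the same information as the first $m$ moments of $\mu_y$. Our starting point is that the Brenier map can also be read from this one posterior. Put
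\begin{equation}\label{eq:mills}
R(v)=\frac{\Phi(v)}{\phi(v)}=\int_0^\infty e^{sv-s^2/2}\dd s,
\qquad
D_\mu(t)=\int_{v\le t}R(v)\dd\mu-\int_{v>t}R(-v)\dd\mu .
\end{equation}
With $v=(x-y)/\sigma$, the difference $F(y+\sigma t)-G(y)$ is the $P$-integral of $\one\{v\le t\}-\Phi(-v)$. Bayes' rule then gives
\begin{equation}\label{eq:balance}
F(y+\sigma t)-G(y)=\sigma q(y)\,D_{\mu_y}(t).
\end{equation}
So $T_P(y)$ is found where $D_{\mu_y}$ changes sign.

The integral in \eqref{eq:mills} shows that every derivative of the Mills ratio $R$ is positive. This is the hypothesis under which the classical moment inequalities of Posse, Markov and Stieltjes apply. It lets us maximize and minimize $T_P(y)$ exactly over all signals with $2K$ prescribed scores. The outcome is a nested sequence of intervals
\[
I_1(y)\supseteq I_2(y)\supseteq\cdots\ni T_P(y),
\]
each computed from the scores alone. We prove that, for every $P$ and $\sigma$,
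\[
Q\big\{y:|I_K(y)|>\lambda\sigma/\sqrt K\big\}\le Ce^{-c\lambda}.
\]
Thus the scores determine the Brenier map to a guaranteed accuracy, and they also supply a bound on the error at each point.

We then find the best accuracy available to any denoiser, possibly randomized, that sees the observation and the scores up to order $m$ there. The table gives the minimax errors over all signals. The symbol $\asymp$ hides absolute constants only.

\begin{center}
\begin{tabular}{lcc}
\toprule
& law of the signal ($W_1$) & Brenier map ($L^1$)\\
\midrule
$d=1$, $m\to\infty$ & $(1+o(1))\,\pi\sigma/\sqrt{8m}$ & $(1+o(1))\,\pi\sigma/\sqrt{8m}$\\
$d\ge2$, all $m$ & $\asymp\sigma d/\sqrt{m+d}$ & $\asymp\sigma\sqrt d$\\
\bottomrule
\end{tabular}
\end{center}

All our results treat the scores as known exactly. We do not study their estimation from samples.

\paragraph{Organization of Results}
Section~\ref{sec:line} treats identification on the line. Theorem~\ref{thm:interval} gives the exact interval, Theorem~\ref{thm:width} bounds its length, and Corollary~\ref{cor:clip} derives a convergent version of \eqref{eq:liang}. Section~\ref{sec:minimax} establishes the table. Theorem~\ref{thm:constant} gives the constant on the line, Theorem~\ref{thm:law} treats the law in $\R^d$, and Theorem~\ref{thm:map} treats the map in $\R^d$. Supporting lemmas are proved in the appendix.

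\subsection{Relations to the Literature}

The closest works are \cite{Lia25b} and its companion \cite{Lia25a}, which constructs the first two denoisers in $\R^d$ for smooth signals and small noise. The idea of expressing the Brenier denoiser through scores comes from these papers. Optimal transport denoisers were also developed in \cite{GS24,JIS25}, using the signal law or estimates of it.

The link between higher-order scores and posterior moments is well known; see \cite{MSLE21,MM24}, the latter of which fits posterior marginals to such moments. Estimation of posterior moments from data is studied in \cite{KPT26}. Bounding an empirical Bayes quantity over all compatible priors is the approach of \cite{IW22}.

Lemma~\ref{lem:pms} is the Posse--Markov--Stieltjes inequality \cite{Fre71,KN77} applied to $R$, and we include its short proof. Our contribution on the line is the reduction of the Brenier map to this moment problem, and the uniform bound on the resulting interval. Gauss quadrature has been used to estimate mixing laws from their global moments \cite{WY20}. Wasserstein bounds from matching moments appear in \cite{KV17,MMRS24} for measures of bounded support. The upper bound in Theorem~\ref{thm:law} adapts that principle, using the spherical kernel method of Newman and Shapiro \cite{NS64}. The constant in Theorem~\ref{thm:constant} comes from the extremal function behind the Bohr--Favard inequality \cite{Vaa85}.

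Our lower bounds use the fact that a Gaussian smooths out a fine lattice, as in \cite{MR07}. An exponentially small ripple is still visible to exact scores, so we hide it under a random perturbation of the signal. In dimension at least two, the heat-flow transport of \cite{KM12} is known to differ in general from the Brenier map \cite{Tan21,LS22}. Those results concern one construction, whereas Theorem~\ref{thm:map} covers every rule of every finite order.

\subsection{Notation}

We write $W_r$ for the Wasserstein distance, $T\sharp Q$ for a push-forward, and $\mathcal L(\cdot)$ for a law. The symbol $|\cdot|$ denotes the Euclidean norm, the Lebesgue measure of a set, or the mass of a measure. The standard Gaussian density is $\phi$ in every dimension, and $\hat f(\omega)=\int f(v)e^{-i\omega\cdot v}\dd v$. The constants $c,C>0$ are absolute unless stated otherwise. All statements are invariant under rescaling, so \emph{in proofs we take $\sigma=1$}.

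\section{Identification of the Brenier Map on the Line}\label{sec:line}

\begin{definition}[Model]\label{def:model}
Let $P$ be any Borel probability measure on $\R^d$, and let $Y$, $Q$, $q$ and $\mu_y$ be as above. The scores up to order $m$ are
\[
S_m(y)=\big(\partial^\alpha q(y)/q(y)\big)_{1\le|\alpha|\le m}.
\]
The Brenier map $T_P$ is the almost everywhere unique gradient of a convex function with $T_P\sharp Q=P$. It exists without moment assumptions \cite{McC95}. For $d=1$ we use the version $T_P(y)=\min\{x:F(x)\ge G(y)\}$.
\end{definition}

Differentiating the Gaussian kernel gives
\[
\sigma^{|\alpha|}\,\partial^\alpha q(y)/q(y)=\int \mathrm{He}_\alpha\dd\mu_y ,
\]
where $\mathrm{He}_\alpha$ is the Hermite polynomial. Hence $S_m(y)$ and the moments of $\mu_y$ up to order $m$ determine each other. Dividing by the likelihood shows that $\mu_y$ determines $P$. It also shows that every finitely supported probability measure equals $\mu_y$ for some finitely supported signal.

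For the rest of this section, $d=1$. The function $D_\mu$ is nondecreasing and right-continuous. Since $R(t)+R(-t)=1/\phi(t)$, its jump at $t$ is $\mu(\{t\})/\phi(t)$. By \eqref{eq:balance},
\[
T_P(y)=y+\sigma\tau(\mu_y),\qquad\text{where }\tau(\mu)=\min\{t:D_\mu(t)\ge0\}.
\]

\subsection{The Interval Determined by the Scores}\label{sec:interval}

Fix $y$ and $K\ge1$, and compute the moments $M_j=\int v^j\dd\mu_y$, $j\le2K$, from $S_{2K}(y)$.

Suppose first that the matrix $(M_{i+j})_{0\le i,j\le K}$ is singular. Then every measure with these moments lives on the zeros of one polynomial of degree at most $K$, and the moments determine its weights. The scores therefore determine $P$, and we set $I_K(y)=\{T_P(y)\}$.

Otherwise the moments determine orthonormal polynomials $p_0,\dots,p_K$. Call $t\in\R$ \emph{regular} if $p_K(t)\ne0$. We use the Gauss--Radau quadrature theorem \cite[Chapter 1]{Akh65}. It states that, for regular $t$, the polynomial
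\[
v\mapsto(v-t)\sum_{j=0}^Kp_j(t)p_j(v)
\]
has $K+1$ distinct real zeros, and that the measure $\nu_t$ giving each zero $v$ the weight $1/\sum_{j=0}^Kp_j(v)^2$ has moments $M_0,\dots,M_{2K}$.

\begin{definition}[Score Interval]\label{def:interval}
In the nonsingular case, set
\[
\tau^-=\inf\{t\text{ regular}:D_{\nu_t}(t)\ge0\},\qquad
\tau^+=\sup\{t\text{ regular}:D_{\nu_t}(t-)<0\},
\]
and $I_K(y)=[\,y+\sigma\tau^-,\;y+\sigma\tau^+]$.
\end{definition}

\begin{theorem}[Exact Identification]\label{thm:interval}
For every probability measure $P$ on $\R$, every $\sigma>0$, $y\in\R$ and $K\ge1$,
\[
I_K(y)=\mathrm{closure}\,\big\{T_{P'}(y):P'\text{ and }P\text{ have the same scores }S_{2K}(y)\big\}.
\]
All but finitely many points of $I_K(y)$ are attained by signals $P'$ with at most $K+1$ atoms. In particular, $T_P(y)\in I_{K+1}(y)\subseteq I_K(y)$. Moreover,
\begin{equation}\label{eq:apriori}
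I_K(y)\subseteq\big[\,y-\sigma\sqrt{2M_2},\;y+\sigma\sqrt{2M_2}\,\big].
\end{equation}
\end{theorem}

\begin{remark}
The two functions in Definition~\ref{def:interval} are sums of $K+1$ explicit terms. The proof shows that both are monotone in $t$, so the endpoints can be found by bisection.

For example, let $K=1$ and $q'(y)=0$. Then $\nu_t$ has atoms at $t$ and $-M_2/t$, with weights proportional to $M_2$ and $t^2$. For $t>0$, the sign of $D_{\nu_t}(t-)$ is that of $t^2R(-M_2/t)-M_2R(-t)$. The endpoints of $I_1(y)$ are therefore $y\pm\sigma\sqrt{M_2}$, where $M_2=1+\sigma^2q''(y)/q(y)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $\mathcal M$ be the set of posteriors at $y$ with moments $M_0,\dots,M_{2K}$. The identification is immediate in the singular case. Otherwise $\nu_t\in\mathcal M$ for each regular $t$, and Lemma~\ref{lem:pms} gives
\begin{equation}\label{eq:envelope}
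D_{\nu_t}(t)=\max_{\mu\in\mathcal M}D_\mu(t),\qquad
D_{\nu_t}(t-)=\min_{\mu\in\mathcal M}D_\mu(t-).
\end{equation}
Both quantities are thus nondecreasing in $t$.

Let $\mu\in\mathcal M$. By \eqref{eq:envelope}, every regular $t>\tau(\mu)$ has $D_{\nu_t}(t)\ge0$, and every regular $t<\tau(\mu)$ has $D_{\nu_t}(t-)<0$. Hence $\tau^-\le\tau(\mu)\le\tau^+$. Conversely, monotonicity gives
\begin{equation}\label{eq:inside}
D_{\nu_t}(t-)<0\le D_{\nu_t}(t)\qquad\text{for regular }t\in(\tau^-,\tau^+).
\end{equation}
This says that $\tau(\nu_t)=t$, and proves the identification.

For \eqref{eq:apriori}, let $\mu\in\mathcal M$ and $0<t<\tau(\mu)$. Since $D_\mu(t)<0$ and $R$ is increasing,
\[
R(-t)\,\mu([-t,t])\le\int_{v\le t}R(v)\dd\mu\le\int_{v>t}R(-v)\dd\mu\le R(-t)\,\mu((t,\infty)).
\]
So $\mu(|v|>t)\ge1/2$, and $t^2\le2M_2$. If $\tau(\mu)<-t<0$, then $D_\mu((-t)-)\ge0$, and the reflected argument gives the same bound.
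\end{proof}

\subsection{Uniform Accuracy for Every Signal}\label{sec:width}

\begin{theorem}[Length of the Score Interval]\label{thm:width}
There are absolute constants $c,C>0$ such that, for every probability measure $P$ on $\R$, every $\sigma>0$, $K\ge1$ and $\lambda>0$,
\[
Q\big\{y:|I_K(y)|>\lambda\sigma/\sqrt K\big\}\le Ce^{-c\lambda}.
\]
\end{theorem}

\begin{remark}
The proof has three steps. A long interval forces a long gap between quadrature nodes. Such a gap makes $F(x)$ exponentially close to $G(y)$ for a whole range of $x$. Since $G(Y)$ is uniformly distributed, this can happen only rarely.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We have $M_2(Y)=\E[Z^2\mid Y]$, so Jensen's inequality gives $\E e^{M_2(Y)/4}\le\sqrt2$. Therefore
\begin{equation}\label{eq:m2}
Q\{2M_2>b^2\}\le\sqrt2\,e^{-b^2/8}.
\end{equation}
Together with \eqref{eq:apriori}, this settles $K\le3$. For $K\ge4$, put $n=\lfloor K/4\rfloor$, fix $a\ge1$, and set
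\[
\ell=a/\sqrt n,\qquad E=\{y:|I_K(y)|>4\ell,\ 2M_2(y)\le a/16\}.
\]
By \eqref{eq:m2} and $n\ge K/7$, it suffices to prove $Q(E)\le Ce^{-a/16}$.

Let $y\in E$. We are in the nonsingular case. By \eqref{eq:apriori}, every $t\in[\tau^-,\tau^+]$ has $t^2\le a/16$. In particular $4\ell<\sqrt a/2$, which implies $\ell\le\sqrt n$.

\emph{Step 1: a gap between nodes.} Choose a regular $t_0\in(\tau^-+4\ell,\tau^+)$ and put $\nu=\nu_{t_0}$. Suppose $\nu$ had an atom $t_1\in(\tau^-,t_0)$. Lemma~\ref{lem:pms} and \eqref{eq:inside} would give
\[
D_\mu(t_1)\le D_\nu(t_1)\le D_\nu(t_0-)<0\qquad\text{for all }\mu\in\mathcal M .
\]
Then $\tau(\mu)>t_1>\tau^-$ for all $\mu\in\mathcal M$, contradicting Theorem~\ref{thm:interval}. So $\nu$ has no mass in $(\tau^-,\tau^-+4\ell)$.

\emph{Step 2: a small imbalance.} Let $t\in[\tau^-+\ell,\tau^-+3\ell]$ be regular. By \eqref{eq:envelope} and \eqref{eq:inside}, both $0$ and $D_{\mu_y}(t)$ lie between $D_{\nu_t}(t-)$ and $D_{\nu_t}(t)$. Hence
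\[
|D_{\mu_y}(t)|\le\nu_t(\{t\})/\phi(t).
\]
Take the polynomials $u,U$ of Lemma~\ref{lem:needle}. The measures $\nu_t$, $\nu$ and $\mu_y$ agree on polynomials of degree at most $8n\le2K$, and $\nu$ lives on $\{|v-t|\ge\ell\}$. Thus
\[
\nu_t(\{t\})\le\int u(v-t)^2\dd\nu_t=\int u(v-t)^2\dd\nu\le4e^{-a/8}\int U(v-t)\dd\mu_y .
\]
Now use $\phi(t+w)/\phi(t)\le e^{t^2-w^2/4}$, the bound on $U$ in Lemma~\ref{lem:needle}, and \eqref{eq:balance}. For $x=y+t$ we obtain
\begin{equation}\label{eq:delta}
|F(x)-G(y)|\le\Delta(x):=Ce^{-a/16}\int\frac{P(\mathrm dx')}{1+n(x-x')^2}.
\end{equation}

\emph{Step 3: averaging.} The function $\Delta$ does not depend on $y$. For each $y\in E$, inequality \eqref{eq:delta} holds on a set of $x$ of length $2\ell$. Since $G(Y)$ is uniform on $(0,1)$, Fubini's theorem gives
\[
2\ell\,Q(E)\le\int Q\{y:|G(y)-F(x)|\le\Delta(x)\}\dd x\le2\int\Delta(x)\dd x\le\frac{Ce^{-a/16}}{\sqrt n}.
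\]
As $\ell\ge1/\sqrt n$, the claim follows.
\end{proof}

\begin{corollary}[A Hierarchy that Always Converges]\label{cor:clip}
Let $P$ be any probability measure on $\R$, and let $\widehat T_K(y)\in I_K(y)$ be any measurable selection. Then $\widehat T_K\to T_P$ almost everywhere, and for every $1\le r<\infty$,
\[
W_r(\widehat T_K\sharp Q,P)\le\|\widehat T_K-T_P\|_{L^r(Q)}\le\frac{Cr\sigma}{\sqrt K}.
\]
If $\widehat T_K(y)$ is the point of $I_K(y)$ nearest to $T_K(y)$ in \eqref{eq:liang}, then also
\[
|\widehat T_K(y)-T_P(y)|\le|T_K(y)-T_P(y)|\qquad\text{for every }y .
\]
\end{corollary}

\begin{proof}
We have $|\widehat T_K-T_P|\le|I_K|$. Integrating the tail bound of Theorem~\ref{thm:width} gives the $L^r$ estimate. The lengths $|I_K|$ decrease and tend to zero in probability, so they tend to zero almost everywhere. Finally, projecting onto an interval that contains $T_P(y)$ cannot increase the distance to $T_P(y)$.
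\end{proof}

\begin{remark}
Clipping uses one more score than $T_K$ and preserves every small-noise bound on $|T_K-T_P|$. Two other selections are natural. By Theorem~\ref{thm:interval}, the midpoint of $I_K(y)$ exactly minimizes the worst error at $y$ over all compatible signals. Alternatively, let $\nu$ be the $K$-point Gauss quadrature of $\mu_y$, or $\mu_y$ itself if it has fewer atoms. Then $y+\sigma\tau(\nu)$ uses the same $2K-1$ scores as $T_K$. It equals Tweedie's formula for $K=1$ and lies in $I_{K-1}(y)$ for $K\ge2$. This sequence leads from the posterior mean to the Brenier map with no tuning parameter.
\end{remark}

\section{Minimax Limits of Score Denoising: Order and Dimension}\label{sec:minimax}

The signals that attain the ends of $I_K(y)$ change with $y$. So Theorem~\ref{thm:interval} does not by itself bound the average error from below for any one signal. This section determines that error.

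\begin{definition}[Rules and Risks]
A \emph{rule of order $m\ge1$} is a measurable function $\mathcal D$ with output $\widehat X=\mathcal D(Y,S_m(Y),\zeta)\in\R^d$, where $\zeta$ is an independent random seed. It may depend on $d,m,\sigma$, but not on $P$. Define
\[
\Map_r(d,m)=\inf_{\mathcal D}\sup_P\big(\E|\widehat X-T_P(Y)|^r\big)^{1/r},\qquad
\Law_r(d,m)=\inf_{\mathcal D}\sup_PW_r(\mathcal L(\widehat X),P),
\]
where $P$ ranges over all probability measures on $\R^d$.
\end{definition}

Clearly $\Law_r\le\Map_r$. All lower bounds below use only compactly supported signals, with no bound on the size of the support.

\subsection{The Exact Constant on the Line}\label{sec:constant}

\begin{theorem}[Sharp Minimax Constant]\label{thm:constant}
\[
\lim_{m\to\infty}\sqrt m\,\Map_1(1,m)=\lim_{m\to\infty}\sqrt m\,\Law_1(1,m)=\frac{\pi\sigma}{\sqrt8}.
\]
The limits are unchanged if only deterministic rules are allowed.
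\end{theorem}

\begin{remark}
The rate in Corollary~\ref{cor:clip} is therefore optimal for each fixed $r$. To first order in this worst-case sense, matching the law of the signal is exactly as hard as recovering the Brenier map.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Fix $\epsilon\in(0,1/2)$. Constants in this proof may depend on $\epsilon$.

\emph{Upper bound.} Put $\Omega=\sqrt{2m(1-\epsilon)}$ and $b=m^{1/4}$. Take $H$ and the polynomials $a_t$ from Lemma~\ref{lem:favard}, and set
\[
\widetilde F(x)=\int H(\Omega(x-x'))P(\mathrm dx').
\]
Then $\|\widetilde F-F\|_{L^1}\le(\pi/2+\epsilon)/\Omega$. Consider the deterministic rule of order $m$
\[
\widehat T(y)=y-b+\int_{-b}^b\one\Big\{\int a_t\dd\mu_y<0\Big\}\dd t .
\]
If the indicator is replaced by $\one\{F(y+t)<G(y)\}$, the formula returns $T_P(y)$ clipped to $[y-b,y+b]$. By \eqref{eq:apriori} and \eqref{eq:m2}, this clipping costs $O(e^{-b^2/8})$ in $L^1(Q)$.

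For $x=y+t$ with $|t|\le b$, Lemma~\ref{lem:favard} gives
\[
\Big|q(y)\int a_t\dd\mu_y-\big(\widetilde F(x)-G(y)\big)\Big|\le e(x):=Cm^{-3/2}\int\frac{P(\mathrm dx')}{1+(x-x')^2}.
\]
So the two indicators can differ only when $G(y)$ is within $e(x)$ of the segment joining $F(x)$ and $\widetilde F(x)$. For fixed $x$, this has $Q$-probability at most $|\widetilde F(x)-F(x)|+2e(x)$. Integrating in $x$ yields, uniformly in $P$,
\[
\|\widehat T-T_P\|_{L^1(Q)}\le\frac{\pi/2+\epsilon}{\sqrt{2m(1-\epsilon)}}+O(m^{-3/2}).
\]

\emph{Lower bound.} We apply Lemma~\ref{lem:lattice}, in the notation of Appendix~\ref{app:lower}. Take $\Gamma=h\mathbb Z$ with $2\pi/h=\sqrt{2m(1+\epsilon)}$, and take $r_0=h/2$, so that $\bar f=h/4$. Since $\frac12\log(1/\rho)=\operatorname{artanh}\beta$, we can fix $\rho$ so close to $1$ that $\frac12\log(1/\rho)<(1+\epsilon)\beta$. Then
\[
\Sigma\le C\rho^{-m/2}\sum_{j\ge1}e^{-\beta(1+\epsilon)mj^2}
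\]
is exponentially small in $m$. For any fixed $\delta\in(0,1/6)$, the hypotheses of the lemma hold for large $m$. It gives $\Law_1(1,m)\ge(1/4-3\delta)h$. Let $m\to\infty$, and then $\delta,\epsilon\to0$.
\end{proof}

\subsection{Recovering the Law in Any Dimension}\label{sec:law}

\begin{theorem}[Sharp Dependence on Order and Dimension]\label{thm:law}
There are absolute constants $c,C>0$ such that, for all $d,m\ge1$,
\[
\frac{c\,\sigma d}{\sqrt{m+d}}\le\Law_1(d,m)\le\Law_2(d,m)\le\frac{C\sigma d}{\sqrt{m+d}}.
\]
\end{theorem}

\begin{remark}
Returning $Y$ gives error at most $\sigma\sqrt d$. To improve on this by a small factor $\epsilon$ for every signal, scores of order $m\asymp d/\epsilon^2$ are necessary and sufficient. The rule in the upper bound is randomized, and we make no claim about its computational cost.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bound.} If $m\le8d$, return $Y$. Otherwise, after discarding at most one order, assume that $m\ge8d$ is even. By Richter's theorem \cite{Ric57}, some probability measure $\nu_y$ with at most $\binom{m+d}{d}$ atoms has the same moments as $\mu_y$ up to order $m$. The constraints on its atoms and weights are semialgebraic, so it can be chosen as a measurable function of those moments. Return $y$ plus a draw from $\nu_y$.

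Drawing from $\mu_y$ instead would give an output with law exactly $P$. Lemma~\ref{lem:moments} and Jensen's inequality therefore give
\[
W_2^2(\mathcal L(\widehat X),P)\le\E\,W_2^2(\nu_Y,\mu_Y)\le\frac{Cd^2}{m^2}\big(\E|Z|^m\big)^{2/m}\le\frac{Cd^2(m+d)}{m^2}.
\]

\emph{Lower bound.} Let $\Omega^2=C_0(m+d)$, with $C_0$ a large absolute constant. Let $\omega_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. The Minkowski--Hlawka theorem provides a lattice packing of density at least $2^{-d}$ \cite[Chapter 1]{CS99}. After scaling, this is a lattice $\Gamma^*$ of covolume $\omega_d\Omega^d$ whose nonzero vectors have length at least $\Omega$. We apply Lemma~\ref{lem:lattice} to its dual $\Gamma$, which has covolume $V=(2\pi)^d/(\omega_d\Omega^d)$.

Take $\rho=1/3$, so that $\beta=1/2$ and $A\le3^{m/2}$. By a volume comparison, at most $(2j+3)^d$ points of $\Gamma^*$ have length below $(j+1)\Omega$. For large $C_0$ it follows that
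\[
\Sigma\le3^{m/2}\sum_{j\ge1}(2j+3)^de^{-j^2\Omega^2/4}\le e^{-C_0(m+d)/8}.
\]
Also,
\[
2^d/V\le\big(2C_0(1+m/d)\big)^{d/2}\le(2C_0)^{d/2}e^{m/2}.
\]
So the hypotheses of the lemma hold with $\delta=1/24$ when $C_0$ is large enough.

Put $r_0=d/(2e\Omega)$. The fraction of space within distance $r_0$ of $\Gamma$ is at most
\[
\omega_dr_0^d/V\le(er_0\Omega/d)^d\le1/2 .
\]
Hence $\bar f\ge r_0/2$, and the lemma gives $\Law_1(d,m)\ge r_0/4$.
\end{proof}

\subsection{The Obstruction to Recovering the Map}\label{sec:map}

\begin{theorem}[No Uniform Encoding Beyond the Line]\label{thm:map}
There is an absolute constant $c>0$ such that, for all $d\ge2$ and all $m\ge1$,
\[
c\,\sigma\sqrt d\le\Map_1(d,m)\le\Map_2(d,m)\le\sigma\sqrt d .
\]
\end{theorem}

\begin{remark}
In the worst case, no finite number of scores beats the identity map by more than a constant factor. The reason is geometric. For a suitable asymmetric periodic signal on the line, the displacement $T_P(y)-y$ has a nonzero spatial average. Place this pattern in the upper half of a large square and its mirror image in the lower half. An accurate rule must shift the two halves in opposite directions, because its scores reveal almost nothing about the other half. The resulting shear is far from every gradient field. The proof is in Appendix~\ref{app:map}.
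\end{remark}

\appendix
\section{Technical Proofs}

\subsection{Proofs for Section~\ref{sec:line}}

\begin{lemma}[Posse--Markov--Stieltjes Comparison]\label{lem:pms}
Let $\nu$ be a probability measure supported on $K+1$ points, one of which is $t$. If $\mu$ has the same moments up to order $2K$, then
\[
D_\nu(t-)\le D_\mu(t-)\le D_\mu(t)\le D_\nu(t).
\]
\end{lemma}

\begin{proof}
Let $w_-(v)$ and $w_+(v)$ be the products of $(v-z)^2$ over the atoms $z<t$ and $z>t$, respectively. Recall that a function whose derivatives are all nonnegative has nonnegative divided differences.

The function $g=R/w_+$ has nonnegative derivatives on $(-\infty,t]$, being a product of such functions. Let $b$ be its Hermite interpolant, with double nodes at the atoms below $t$ and a simple node at $t$. For $v\le t$, the error $g(v)-b(v)$ equals $(v-t)w_-(v)$ times a divided difference of $g$, so $b(v)\ge g(v)$. For $v>t$, every term in Newton's formula for $b(v)$ is nonnegative. Hence the polynomial $w_+b$, of degree at most $2K$, lies above $R\,\one_{(-\infty,t]}$ and equals it at each atom. Integrating against $\mu$ and $\nu$ gives
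\[
\int_{v\le t}R\dd\mu\le\int_{v\le t}R\dd\nu .
\]

Next take $g(v)=R(v)/((t-v)w_+(v))$ on $(-\infty,t)$. Let $b$ interpolate it with double nodes at the atoms below $t$, with $b=0$ if there are none. The same two formulas give $b\le g$ on $(-\infty,t)$ and $b\ge0$ on $[t,\infty)$. Hence $(t-v)w_+b$, of degree at most $2K$, lies below $R\,\one_{(-\infty,t)}$ and equals it at each atom. Therefore
\[
\int_{v<t}R\dd\mu\ge\int_{v<t}R\dd\nu .
\]

Reflecting both measures gives
\[
\int_{v\ge t}R(-v)\dd\mu\le\int_{v\ge t}R(-v)\dd\nu,\qquad
\int_{v>t}R(-v)\dd\mu\ge\int_{v>t}R(-v)\dd\nu .
\]
Subtracting proves the lemma.
\end{proof}

\begin{lemma}[Localized Polynomials]\label{lem:needle}
Let $n\ge1$ and $0<\ell\le\sqrt n$. There are real polynomials $u$ and $U$, of degrees at most $4n$ and $8n$, such that $u(0)^2=1$ and
\[
u(w)^2\le4e^{-\ell\sqrt n/8}\,U(w)\quad(|w|\ge\ell),\qquad
0\le U(w)e^{-w^2/4}\le\frac{C}{1+nw^2}\quad(w\in\R).
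\]
\end{lemma}

\begin{proof}
Let $\mathsf T_j$ be the Chebyshev polynomials, and put $\Lambda=16\sqrt n$ and $z=2w/\Lambda$. Define
\[
u_1(w)=\frac{\mathsf T_{2n+1}(w/\Lambda)}{(2n+1)w/\Lambda},\qquad
u_2(w)=\mathsf T_n\Big(1+\frac{2(\ell^2-w^2)}{\Lambda^2}\Big),
\]
and set $u=u_1u_2/u_2(0)$ and $U=u_1^2(1+z^{4n})$. We use the bounds $|\mathsf T_j|\le1$ on $[-1,1]$ and $|\mathsf T_j(x)|\le2^{j-1}|x|^j$ outside.

We have $|u_1(0)|=1$ and
\[
u_2(0)=\cosh\big(2n\operatorname{arsinh}(\ell/\Lambda)\big)\ge\tfrac12e^{\ell\sqrt n/16}.
\]
For $|w|\ge\ell$, the argument of $\mathsf T_n$ lies in $[1-z^2/2,1]$, so $u_2^2\le1+z^{4n}$. This proves the first inequality.

The bound $|\sin((2n+1)\theta)|\le(2n+1)|\sin\theta|$ gives $|u_1|\le1$ on $[-\Lambda,\Lambda]$. If $|z|\le1$, then
\[
U\le2\min\{1,\Lambda^2/(2nw)^2\}\le C/(1+nw^2).
\]
If $|z|>1$, then $|u_1|\le z^{2n}$, so $U\le2z^{8n}\le2e^{4nz^2}=2e^{w^2/16}$. In this range $n\le w^2$, and the second inequality follows.
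\end{proof}

\subsection{Proofs for Section~\ref{sec:minimax}: Upper Bounds}

Let $\psi_\alpha$ be the Hermite functions, which form an orthonormal basis of $L^2(\R^d)$. Those with $|\alpha|\le m$ span the products of $\phi$ with polynomials of degree at most $m$. They satisfy $\hat\psi_\alpha=(2\pi)^{d/2}(-i)^{|\alpha|}\psi_\alpha$.

\begin{lemma}[Approximating a Step]\label{lem:favard}
Fix $\epsilon\in(0,1/2)$. There is a bounded function $H$ with $\|H-\one_{[0,\infty)}\|_{L^1}\le\pi/2+\epsilon$ and the following property. For $m\ge1$, $\Omega=\sqrt{2m(1-\epsilon)}$ and $|t|\le m^{1/4}$, there are polynomials $a_t$ of degree at most $m$, continuous in $t$, such that
\[
\big|a_t(v)\phi(v)-H(\Omega(t-v))+\Phi(-v)\big|\le\frac{C_\epsilon m^{-3/2}}{1+(v-t)^2}\qquad(v\in\R).
\]
\end{lemma}

\begin{proof}
There is a real entire function $H_*$ of exponential type $1$ with $\|H_*-\one_{[0,\infty)}\|_{L^1}=\pi/2$. It is a rescaling of the classical best $L^1$ approximation to the sign function \cite{Vaa85}. Let $H_0(x)=\int_{-\infty}^xk_0$, where $k_0$ is a real Schwartz function with integral one and spectrum in $[-1,1]$. Then $H_*-H_0$ is integrable with spectrum in $[-1,1]$. It is an $L^1$ limit of real Schwartz functions with spectrum in $[-1,1]$: dilate it slightly, and multiply by a slowly varying band-limited Schwartz function. So we can choose $H(x)=\int_{-\infty}^xk$ with the stated $L^1$ bound, where $k$ is Schwartz, $\int k=1$, and $\hat k$ is supported in $[-1,1]$.

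Put $g_t(v)=H(\Omega(t-v))-\Phi(-v)$, and let $a_t\phi$ be its orthogonal projection onto $\psi_0,\dots,\psi_m$. We have
\[
i\omega\,\hat g_t(\omega)=e^{-\omega^2/2}-e^{-i\omega t}\hat k(-\omega/\Omega).
\]
The right side vanishes at $0$. Hence, with $b=m^{1/4}$, the derivative of $\hat g_t$ of any fixed order $l\ge0$ is $O(b^{l+1})$.

Fix a smooth cutoff $\chi$ that equals $1$ for $s^2\le1-\epsilon$ and $0$ for $s^2\ge1-\epsilon/2$. For $j>m$, let $f_j(\omega)=\chi(\omega/\sqrt{2j})\hat g_t(\omega)$. Only the Gaussian term contributes to $\hat g_t-f_j$, so its $L^2$ norm is $O(e^{-cj})$. The equation $\psi_j''=(\omega^2-2j-1)\psi_j$ gives
\[
\int f_j\psi_j=\int\Big(\frac{f_j}{\omega^2-2j-1}\Big)''\psi_j .
\]
On the support of $f_j$, the function $(\omega^2-2j-1)^{-1}$ and each of its derivatives are $O(1/j)$. Iterating $N$ times and applying Cauchy--Schwarz bounds the integral by
\[
O\big(j^{1/4}b^{2N+1}j^{-N}\big)=O\big(j^{(1-N)/2}\big).
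\]
With $N=11$, Plancherel's theorem gives $|\langle g_t,\psi_j\rangle|=O(j^{-5})$.

The bound $|\psi_j|\le1$ and the three-term recurrence give $(1+v^2)|\psi_j(v)|\le Cj$. Summing over $j>m$ yields $|g_t-a_t\phi|\le C_\epsilon m^{-3}/(1+v^2)$. Finally, $1+(v-t)^2\le4b^2(1+v^2)$.
\end{proof}

\begin{lemma}[Moment Matching]\label{lem:moments}
Let $m\ge8d$ be even. If probability measures $\mu,\nu$ on $\R^d$ have the same finite moments up to order $m$, then
\[
W_2(\mu,\nu)\le\frac{Cd}{m}\Big(\int|v|^m\dd\mu\Big)^{1/m}.
\]
\end{lemma}

\begin{proof}
We first build a polynomial Markov kernel, following \cite{NS64}. Let $e_j$ be the orthonormal polynomials for one coordinate of a uniform point on the sphere $\mathbb S^d\subset\R^{d+1}$. With $\lambda=(d-1)/2$, they satisfy the Gegenbauer recurrence
\[
xe_j=b_{j+1}e_{j+1}+b_je_{j-1},\qquad 4b_j^2=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)}\quad(j\ge2).
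\]
In particular $2b_j\ge1-d^2/j^2$. Put $N=\lfloor m/4\rfloor$, and let $g$ be $\sum_{i=1}^{N-1}\sin(\pi i/N)e_{N+i}$, normalized to have mean square one. By the recurrence, the mean of $xg(x)^2$ is at least $(1-d^2/N^2)\cos(\pi/N)$. So the Markov kernel on $\mathbb S^d$ with density $g(\xi\cdot\xi')^2$ has mean squared displacement at most $Cd^2/m^2$.

For $|v|\le1$, lift $v$ to $(v,\pm\sqrt{1-|v|^2})$ with a fair sign, apply this kernel, and keep the first $d$ coordinates. This defines a kernel $\mathsf K$ on the unit ball with the same displacement bound. Odd powers of the square root cancel. Hence, for $|f|\le1$, the function $\mathsf Kf$ is a polynomial of degree at most $m$, bounded by $1$ on the ball. Chebyshev's growth inequality, applied on lines through the origin, bounds this polynomial by $(2|v|)^m$ outside the ball.

The case $\mu=\delta_0$ is trivial, so rescale to have $\int|v|^m\dd\mu=\int|v|^m\dd\nu=4^{-m}$. Let $\mathsf K'$ equal $\mathsf K$ on the ball and send every other point to $0$. Then $W_2^2(\mu,\mu\mathsf K')\le Cd^2/m^2+4^{-m}$, and likewise for $\nu$. For $|f|\le1$, moment matching gives
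\[
\Big|\int\mathsf K'f\dd(\mu-\nu)\Big|=\Big|\int_{|v|>1}(\mathsf K'f-\mathsf Kf)\dd(\mu-\nu)\Big|\le4\cdot2^{-m}.
\]
Both $\mu\mathsf K'$ and $\nu\mathsf K'$ live on the unit ball, so $W_2^2(\mu\mathsf K',\nu\mathsf K')\le C2^{-m}$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:minimax}: Lower Bounds for the Law}\label{app:lower}

Write $\Psi=(\psi_\alpha)_{|\alpha|\le m}$. For a finite positive measure $\sP$, put
\[
J_{\sP}(y)=\int\Psi(x-y)\,\sP(\mathrm dx).
\]
This vector determines the derivatives of $\sP*\phi$ at $y$ up to order $m$. It therefore determines the scores $S_m(y)$ of the signal $\sP/|\sP|$.

For $0<\rho<1$, Mehler's formula
\[
\sum_\alpha\rho^{|\alpha|}\psi_\alpha(v)^2=(\pi(1-\rho^2))^{-d/2}e^{-\beta|v|^2},\qquad\beta=\frac{1-\rho}{1+\rho},
\]
gives
\begin{equation}\label{eq:mehler}
|\Psi(v)|\le Ae^{-\beta|v|^2/2},\qquad A=\rho^{-m/2}(\pi(1-\rho^2))^{-d/4}.
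\end{equation}
Let $\Gamma$ be a lattice of covolume $V$, with dual $\Gamma^*=\{\omega:\omega\cdot\Gamma\subseteq2\pi\mathbb Z\}$. Put
\[
\Sigma=A\sum_{\omega\in\Gamma^*\setminus\{0\}}e^{-\beta|\omega|^2/2},\qquad V'=2^{-d}V.
\]
The \emph{mask} of a box $B$ is the random measure
\[
\sN=V'\sum_x\xi_x\delta_x .
\]
Here $x$ runs over the points of $\frac12\Gamma$ in $B$ at distance at least $1$ from $\partial B$. The weights $\xi_x$ are independent, with density $\sin^2(\pi\xi/2)$ on $[0,2]$.

Below, a size parameter $L$ tends to infinity while $d$, $m$ and $\Gamma$ stay fixed. A point of $B$ is \emph{deep} if its distance from $\partial B$ is at least $\sqrt L$.

\begin{lemma}[Masking]\label{lem:mask}
Suppose $(\pi/\beta)^{d/2}\Sigma^2\le1/2$. For large $L$, every deep $y$ and every vector $a$, the laws of $J_{\sN}(y)$ and $J_{\sN}(y)+a$ are within $\pi|a|/\sqrt{V'}$ in total variation.
\end{lemma}

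\begin{proof}
Let $f=e\cdot\Psi$ for a unit vector $e$, so that $\int f^2=1$. By \eqref{eq:mehler},
\[
|\widehat{f^2}(2\omega)|\le\int|\Psi(\omega+u)|\,|\Psi(\omega-u)|\dd u\le A^2(\pi/\beta)^{d/2}e^{-\beta|\omega|^2}.
\]
Poisson summation now gives $V'\sum_{x\in\Gamma/2}f(x-y)^2\ge1/2$ for all $y$. For deep $y$, the lattice points outside the mask contribute $o(1)$, uniformly. So, summing over the points of the mask,
\[
\mathsf G=V'\sum_x\Psi(x-y)\Psi(x-y)^\top\succeq I/4 .
\]

Put $b_x=\Psi(x-y)^\top\mathsf G^{-1}a$. Replacing $\xi$ by $\xi+b$ adds $a$ to $J_{\sN}(y)$, and $|b|^2\le4|a|^2/V'$. The square root of the density of $\xi_x$ has a derivative of $L^2$ norm $\pi/2$. By subadditivity of squared Hellinger distance, the square roots of the densities of $\xi$ and $\xi+b$ are within $\pi|b|/2$ in $L^2$. This distance bounds the total variation.
\end{proof}

\begin{lemma}[A Hidden Lattice]\label{lem:lattice}
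Let $0<\delta<1/6$ and $\varepsilon=2(2\pi)^{d/2}\Sigma$. Suppose that
\[
(\pi/\beta)^{d/2}\Sigma^2\le1/2,\qquad\varepsilon\le\delta,\qquad\pi\varepsilon/\sqrt{V'}\le\delta^2 .
\]
For $r_0>0$, let $\bar f$ be the mean of $f(x)=\min\{\operatorname{dist}(x,\Gamma),r_0\}$ over $\R^d/\Gamma$. Then
\[
\Law_1(d,m)\ge\bar f-6\delta r_0 .
\]
\end{lemma}

\begin{proof}
Let $B=[-L,L]^d$, with mask $\sN$. Let $\theta$ be uniform on $\R^d/\Gamma$ and independent of $\sN$. Consider the random signal $P=\sP/|\sP|$, where
\[
\sP=\sP_\theta+\delta\sN,\qquad\sP_\theta=V\sum_{x\in(\Gamma+\theta)\cap B}\delta_x .
\]
Poisson summation and \eqref{eq:mehler} give $|J_{\sP_\theta}(y)-\int\Psi|\le\varepsilon$ for large $L$ and all deep $y$. Since $\phi=(4\pi)^{-d/4}\psi_0$, this implies $(\sP*\phi)(y)\ge1-\delta$. Also $|\sP|\le(1+2\delta+o(1))|B|$. Hence
\[
q(y)\ge\frac{1-3\delta-o(1)}{|B|}\qquad\text{at deep points.}
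\]

Fix a rule and a deep $y$. Given $\theta$, Lemma~\ref{lem:mask} shows that $J_{\sP}(y)$ is within $\delta$ in total variation of $\int\Psi+\delta J_{\sN}(y)$. The latter vector is independent of $\theta$. The output of the rule at $y$ therefore satisfies
\[
\E f(\widehat X(y)-\theta)\ge\bar f-\delta r_0 .
\]
Deep points fill a fraction $1-o(1)$ of $B$. Averaging over $Y$ and the random signal gives $\E f(\widehat X-\theta)\ge\bar f-4\delta r_0-o(1)$.

On the other hand, $f(\cdot-\theta)$ vanishes on $\Gamma+\theta$, so its $P$-integral is at most $2\delta r_0+o(1)$. This function is $1$-Lipschitz. The average of $W_1(\mathcal L(\widehat X),P)$ over the random signal is thus at least $\bar f-6\delta r_0-o(1)$. Let $L\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:map}}\label{app:map}

\begin{lemma}[A Periodic Signal with Drift]\label{lem:drift}
There is a smooth $2\pi$-periodic function $f$ with $|f'|\le1/2$ such that, with $g=f*\phi$, the periodic function
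\[
u(y)=(\id+f)^{-1}(y+g(y))-y
\]
has mean $\kappa>0$.
\end{lemma}

\begin{proof}
Take $f(x)=\epsilon(\sin x+\cos2x)$. Then $g(x)=\epsilon(\alpha\sin x+\alpha^4\cos2x)$ with $\alpha=e^{-1/2}$. Put $e=g-f$. Expanding the equation $u+f(y+u)=g$ gives
\[
u=e-f'e+(f')^2e-\tfrac12f''e^2+O(\epsilon^4).
\]
The first two terms have mean zero. Write $\langle\cdot\rangle$ for the mean over a period, and integrate the fourth term by parts. Then
\[
\kappa=\langle f'g'(g-f)\rangle+O(\epsilon^4)=\tfrac14\alpha(1-\alpha)^3(1+\alpha)\,\epsilon^3+O(\epsilon^4).
\]
Fix a sufficiently small $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
The identity rule has error $\|T_P-\id\|_{L^2(Q)}=W_2(Q,P)\le\sqrt d$, which is the upper bound.

For the lower bound, fix a rule of order $m$ with finite worst-case $L^1$ error $\mathcal R$. Let $L\to\infty$ through multiples of $2\pi$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $d$ and $m$. All signals below live on $B=[-L,L]^d$, so we may project the output of the rule onto $B$.

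\emph{Step 1: the signals.} Let $f,u,\kappa$ be as in Lemma~\ref{lem:drift}. In the plane, let $\sP_+$ have density $1+f'(x_1)$ on $[-L,L]\times[0,L]$, and let $\sP_-$ be its image under $x\mapsto-x$. Put $n=\lfloor d/2\rfloor$. For $s\in\{\pm1\}^n$, set
\[
\sP_s=\sP_{s_1}\otimes\cdots\otimes\sP_{s_n},
\]
with an extra factor of Lebesgue measure on $[-L,L]$ if $d$ is odd. The supports $B_s$ are boxes that tile $B$, and $|\sP_s|=|B_s|$. Let $\sP_0=\sum_s\sP_s$ and $\varrho=\sP_0*\phi$.

The Brenier map $T_s$ of the normalized signal $\sP_s$ acts coordinatewise. It is $3$-Lipschitz, because each one-dimensional density lies between $1/2$ and $3/2$ on its support. Define a bounded field $w$ by giving its $k$-th pair of coordinates:
\[
w^{(k)}(y)=\big(s_k\,u(s_ky_{2k-1}),\,0\big),\qquad s_k=\operatorname{sgn}y_{2k}.
\]
Any remaining coordinate of $w$ is zero. The formula $F^{-1}\circ G$ and Gaussian decay show that, uniformly over deep points of $B_s$,
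\begin{equation}\label{eq:deep}
T_s=\id+w+o(1),\qquad\varrho=(1+o(1))\,\sP_s*\phi .
\end{equation}

\emph{Step 2: masks barely change the maps.} Fix a lattice fine enough for Lemma~\ref{lem:mask}, and let $\sN_s$ be independent masks of the boxes $B_s$. Put
\[
\sP_s'=\sP_s+L^{-3}\sN_s,\qquad\sP_0'=\sum_s\sP_s'.
\]
Let $T_s'$ and $T_0'$ be the Brenier maps of the corresponding normalized signals.

We use a standard duality argument \cite{Gig11}. Write $T_s=\nabla\varphi$ and
\[
\Delta(y,x)=\varphi(y)+\varphi^*(x)-x\cdot y .
\]
Since $T_s$ is $3$-Lipschitz, $\Delta(y,x)\ge|x-T_s(y)|^2/6$. The coupling induced by $T_s'$ minimizes $\int\Delta$ among couplings of $\sP_s'*\phi$ and $\sP_s'$. Compare it with the coupling that uses $T_s$ on the unmasked part, where $\Delta=0$, and uses $y=x+Z$ on the mask.

A mask point $x$ is at distance at least $1$ from $\partial B_s$, so $x=T_s(y')$ for some $|y'|=O(L)$. Therefore
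\[
\Delta(y,x)\le\Delta(y,x)+\Delta(y',T_s(y))=(T_s(y)-x)\cdot(y-y').
\]
The right side has mean $O(L^2)$ under $y=x+Z$. Since $L^{-3}|\sN_s|=O(L^{d-3})$, we get
\begin{equation}\label{eq:stable}
\int|T_s'-T_s|^2\,(\sP_s'*\phi)\dd y=O(L^{d-1})=o(|B|).
\end{equation}

\emph{Step 3: the rule cannot detect the other boxes.} Let $\widehat X_s(y)$ and $\widehat X_0(y)$ be the outputs of the rule for $\sP_s'$ and $\sP_0'$. At a deep point of $B_s$, the difference $J_{\sP_0'}(y)-J_{\sP_s'}(y)$ is independent of $\sN_s$ and has size $O(e^{-L/4})$. By Lemma~\ref{lem:mask}, the laws of $\widehat X_s(y)$ and $\widehat X_0(y)$ are within $O(L^3e^{-L/4})$ in total variation.

The risk bound for $\sP_s'$ gives
\[
\E\int|\widehat X_s-T_s'|\,(\sP_s*\phi)\dd y\le(\mathcal R+o(1))|B_s|.
\]
Restrict the integral to deep points. Replace $T_s'$ by $\id+w$, using \eqref{eq:stable} and \eqref{eq:deep}. The loss is now a deterministic function of the output, bounded by $O(L)$, so we may also replace $\widehat X_s$ by $\widehat X_0$. Let $B^\circ$ be the union of the sets of deep points. Summing over $s$ gives
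\[
\E\int_{B^\circ}|\widehat X_0-\id-w|\,\varrho\dd y\le(\mathcal R+o(1))|B|.
\]
The risk bound for $\sP_0'$ gives the same estimate for $|\widehat X_0-T_0'|$. By the triangle inequality, the field $\Xi=T_0'-\id-w$ satisfies
\begin{equation}\label{eq:close}
\E\int_B|\Xi|\,\varrho\dd y\le(2\mathcal R+o(1))|B|.
\end{equation}
Here we passed from $B^\circ$ to $B$ by Cauchy--Schwarz, using $|B\setminus B^\circ|=o(|B|)$ and $\int|T_0'-\id|^2\varrho\le d\,|\sP_0'|$.

\emph{Step 4: circulation.} Fix $\chi\in C_c^\infty((-1,1)^2)$ with $|\nabla\chi|\le1$ and $c_0=\int\chi(x_1,0)\dd x_1>0$. The planar field
\[
\eta(z)=(-\partial_2\chi,\partial_1\chi)(z/L)
\]
is divergence-free. Freeze all coordinates except the $k$-th pair. On almost every such plane, the $k$-th pair of $T_0'-\id$ is the gradient of a locally Lipschitz function. Its integral against $\eta$ is therefore zero. By periodic averaging,
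\[
\int w^{(k)}\cdot\eta\dd z=L^2\Big(-\kappa\int\operatorname{sgn}(x_2)\,\partial_2\chi\dd x+o(1)\Big)=(2\kappa c_0+o(1))L^2 .
\]
So the integral of $|\Xi^{(k)}|$ over the support of $\eta$ is at least $(2\kappa c_0+o(1))L^2$.

The density $\varrho$ is a product over the pairs and the possible last coordinate. Its $k$-th factor is at least $1/4$ on the support of $\eta$ for large $L$. The other factors integrate to $(1+o(1))(2L)^{d-2}$ over the remaining coordinates of $B$. Hence
\[
\int_B|\Xi^{(k)}|\,\varrho\dd y\ge(\kappa c_0/8+o(1))|B|\qquad(k=1,\dots,n).
\]
Since $|\Xi|\ge n^{-1/2}\sum_k|\Xi^{(k)}|$, comparison with \eqref{eq:close} yields $\mathcal R\ge\kappa c_0\sqrt n/16$. The constants $\kappa$ and $c_0$ are absolute, and $n\ge d/3$.
\end{proof}

\end{document}
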